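# Exact Sparsity Thresholds for Identifying Content and Style under Generic Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual generation edits the style of a sample while keeping its content, so it needs both variables to be identifiable. Yan et al. (2023) allow the two to be dependent and separate them by the relative sparsity of their influences. Their guarantee also assumes that the estimated model never cancels an influence. We remove this assumption and determine how much sparsity is then needed, in the worst case over Jacobian supports, for noiseless smooth generators in general position with known latent dimensions $d_c,d_s$.

Suppose that each content coordinate affects at least $\Delta$ more outputs than each style coordinate, and misses at least $\mu$ of that style coordinate's outputs. With no requirement on $\mu$, content is identifiable if and only if $\Delta\ge d_c+d_s$. Content and style are both identifiable if and only if

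$$\mu\ge d_s+1,\qquad \mu+\Delta\ge d_c+1,\qquad \Delta\ge\min(d_c,d_s).$$

The lower bounds hold for every estimator and any number of domains with unrestricted latent densities. The upper bound relies on nonlinearity: generic linear generators can fail at $\mu=d_c+d_s-1$, however large $\Delta$ is. Our main tool shows that any reparametrization of a generator in general position cancels influences in at most $d_c+d_s$ outputs locally, and it restricts which outputs these can be.

## 1 Introduction

Style transfer changes an attribute of a sample, such as the sentiment of a review, and leaves its subject alone. Without labels or paired examples, this is well defined only if the data determine the division into content and style. Statistical independence is a poor guide to that division, because the subject of a review affects how its sentiment is expressed.

Yan et al. (2023) use the scope of each variable's influence instead. They require every content coordinate to affect more outputs than every style coordinate, a *gap* of one. To recover style, they also require every style coordinate to affect an output that a given content coordinate misses, a *margin* of one.

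Their Assumption 1-ii adds a condition of another kind. It involves the Jacobian support of the *estimated* generator, and it implies that influences never cancel when the latent variables are mixed. An estimator can violate it on purpose. If it adopts an output $x_i$ as a latent coordinate, then $x_i$ depends on that coordinate alone, however nonlinear the true generator is.

We ask what gap and margin suffice when the assumptions concern only the class of generators. Our contributions are as follows.

1. For generators in general position, we show that the outputs with a cancellation can be matched to distinct latent parents that dominate them (Theorem 1).
2. For these generators, we find the exact gap for content identification and the exact gap–margin region for identifying both variables (Theorems 2 and 3). For $d_c\ge2$, linear generators need a larger margin (Proposition 1).
3. We give a two-stage objective, over all smooth decoders, that attains the optimal margin when the gap is at least $d_c$ (Theorem 4). The original content objective needs a gap of order $d_c+d_s^2$ (Proposition 2).

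## 2 Related work

**Content–style identification.** Kong et al. (2022) combine independence with variation across domains. Timilsina et al. (2026) use a differential notion of independence. We study the relative sparsity conditions of Yan et al. (2023), with arbitrary positive latent densities.

**Identification from Jacobian supports.** The support argument goes back to Lachapelle et al. (2022) and Zheng et al. (2022). Its extension by Zheng et al. (2026a) keeps a condition on the estimated support. Matthes et al. (2026) either assume that supports combine without cancellation, or assume a sparsity gap over all bases of each tangent space. Zheng et al. (2026b) place a no-cancellation condition on the true generator alone, once the ambiguity has been reduced to a constant rotation. Kim and Zhou (2026) assume that each factor has an output of its own. We allow nonlinear reparametrizations, under which cancellations do occur, and we require no private outputs.

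**Generic functions.** Our grid condition adapts the predimension inequality of Hrushovski (1993). Versions for generic curves and polynomials appear in Chapuis et al. (2002) and Koiran (2005). Detecting special functions by counting their values on grids is the theme of Elekes and Rónyai (2000). The link between generic rank and matchings is classical (Edmonds, 1967).

## 3 Generating Process and General Position

**Latent representation.** Let $d=d_c+d_s$ with $d_c,d_s\ge1$. In domain $u$,

$$z=(z_C,z_S)\sim p(z\mid u),\qquad x=g(z),$$

where $C$ and $S$ index content and style. The densities are arbitrary and positive on $\mathbb R^d$. A *generator* $g:\mathbb R^d\to\mathbb R^m$ is a smooth embedding with closed image, and $m$ is arbitrary.

Two models with the same observed distributions have the same image, so $\hat g=g\circ h$ for a diffeomorphism $z=h(w)$. Conversely, every such $\hat g$ fits all domains once the densities are transported by $h^{-1}$. We call $\hat g$ a *decoder* for $g$, and write $\hat C,\hat S$ for its index sets. It *identifies content* if $w_{\hat C}$ is an invertible function of $z_C$. Identification of style is defined in the same way.

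**Gap and margin.** Let $G$ be the support of the Jacobian $J_g$. Write $P_i$ for the parents of output $i$ (row $i$ of $G$), $G_j$ for the outputs affected by $z_j$ (column $j$), and $G(U)=\bigcup_{j\in U}G_j$. Define

$$\operatorname{gap}(G)=\min_{c\in C}|G_c|-\max_{s\in S}|G_s|,\qquad \operatorname{margin}(G)=\min_{c\in C,\,s\in S}|G_s\setminus G_c|.$$

**Assumption 1 (General position).**

i. Every square submatrix of $J_g$ whose support contains a perfect matching is nonsingular on a dense set.

ii. For all nonempty finite sets $V_1,\dots,V_d\subset\mathbb R$, with $V_P=\prod_{j\in P}V_j$,

$$\sum_{i=1}^m\big(|V_{P_i}|-|g_i(V_{P_i})|\big)\le\sum_{j=1}^d|V_j|.\tag{1}$$

The left side of (1) counts repeated output values on a grid. The right side counts the numbers that can be adjusted to create them.

For a smooth map $g^0$ with support contained in $G$, let $\mathcal F(g^0,G)=g^0+\prod_iC_b^\infty(\mathbb R^{P_i})$. Here $C_b^\infty$ is the Fréchet space of smooth functions that are bounded together with each derivative.

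**Lemma 1.** *The maps that have support exactly $G$ and satisfy Assumption 1 are residual in $\mathcal F(g^0,G)$. These properties also hold almost surely if we add to each $g^0_i$ an everywhere convergent random power series in $z_{P_i}$, where all coefficients are independent and have densities.*

For integers $\Delta\ge1$ and $\mu\ge0$, let $\mathcal M(\Delta,\mu)$ be the class of generators in general position with gap at least $\Delta$ and margin at least $\mu$. A variable is *identifiable in the class* if, for every $g$ in the class, every decoder in the class identifies it. A failure is *robust* if it survives the removal of any meagre set from each space $\mathcal F(g^0,G)$. A robust failure therefore cannot be repaired by a further genericity condition.

## 4 Identifiability of the Latent Variables

We first describe the possible cancellations, and then treat content and style in turn. All proofs are in the appendix.

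### 4.1 Cancellation of Influences

Fix $\hat g=g\circ h$. Consider a nonempty open set on which each entry of $J_h$ and $J_{\hat g}$ vanishes either everywhere or nowhere. On this set, define

$$Q_j=\{k:\partial z_j/\partial w_k\ne0\},\qquad Q(P)=\bigcup_{j\in P}Q_j,\qquad \hat P_i=\{k:\partial x_i/\partial w_k\neq0\}.$$

The chain rule gives $\hat P_i\subseteq Q(P_i)$. Row $i$ *cancels* if the inclusion is strict.

**Theorem 1.** *If $g$ satisfies Assumption 1-ii, there is an injective map $o$ from the cancelling rows to $[d]$ such that*

$$o(i)\in P_i\qquad\text{and}\qquad Q_{o(i)}=Q(P_i).$$

**Interpretation.** Each cancelling output uses up one latent parent. That parent must depend on every estimated coordinate on which any of the output's parents depends. This is what happens when one solves $x_i=g_i(z)$ for $z_{o(i)}$ and takes $x_i$ as a new coordinate.

**Contrast with prior work.** Yan et al. (2023) deduce from their Assumption 1-ii that no row cancels. Theorem 1 gives a substitute that holds for every decoder.

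### 4.2 Influence Sparsity for Content Identification

**Theorem 2.** *Content is identifiable in $\mathcal M(\Delta,0)$ if and only if $\Delta\ge d_c+d_s$. Below this threshold the failure is robust.*

**Interpretation.** At gap $d-1$, two models in general position can agree in every domain and still have different content. Their supports can even agree up to the order of the outputs. No estimator is correct for both.

### 4.3 Partially Intersecting Influences for Joint Identification

**Theorem 3.** *Content and style are both identifiable in $\mathcal M(\Delta,\mu)$ if and only if*

$$\mu\ge d_s+1,\qquad \mu+\Delta\ge d_c+1,\qquad \Delta\ge\min(d_c,d_s).\tag{2}$$

*Outside this region the failure is robust.*

**Interpretation.** Each inequality excludes a different ambiguity. If the first fails, content can leak into the style code. If the second fails, style can leak into the content code. If the third fails, a group of content coordinates and a group of style coordinates can exchange roles.

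**Discussion on assumptions.** Almost every linear generator satisfies Assumption 1-i. A linear output with two parents violates (1) on long arithmetic progressions. The next result shows that Assumption 1-ii cannot be dropped when $d_c\ge2$.

**Proposition 1.** *For every $\Delta\ge1$, there are two supports with gap $\Delta$ and margin $d-1$ with the following property. Almost every linear generator with the first support has a linear decoder with the second that does not identify style. The correspondence preserves Lebesgue null sets in both directions.*

For example, take $d_s=1$ and a gap of at least $d_c$. Margin $2$ suffices in general position, whereas margin $d_c$ does not suffice for generic linear generators.

## 5 Sparsity Objectives for Identification

We now let the estimator range over all decoders, whether or not they are in general position. For a decoder with Jacobian support $\hat G$, set

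$$L_{\max}=\max_{l\in\hat S}|\hat G_l|,\qquad L_{\rm sum}=\sum_{l\in\hat S}|\hat G_l|,\qquad L_\cap=\sum_{k\in\hat C,\ l\in\hat S}|\hat G_k\cap\hat G_l|.$$

The last two are the objectives of Yan et al. (2023). All three take nonnegative integer values, so minimizers exist.

**Theorem 4.** *Let $g\in\mathcal M(\Delta,\mu)$ with $\Delta\ge d_c+\max(d_s-\mu,0)$.*

*(a) Every minimizer of $L_{\max}$ identifies content.*

*(b) Fix this content code up to an invertible map, and then minimize $L_\cap$. If $\mu\ge d_s+1$, every minimizer also identifies style.*

This procedure attains the threshold of Theorem 2 and the margin threshold of Theorem 3. When $d_c\le d_s$, it covers the whole region (2). The use of a maximum and the use of two stages both matter.

**Proposition 2.** *(a) Let $\Delta_{\rm sum}$ be the least $\Delta$ such that every minimizer of $L_{\rm sum}$ identifies content for every $g\in\mathcal M(\Delta,0)$. Then*

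$$\max\{d,\ (d_s-2)(d_s-3)\}\le\Delta_{\rm sum}\le d+(d_s-1)^2.$$

*(b) Let $(d_c,d_s)=(2,1)$. For all $\lambda\ge0$ and $\Delta,\mu\ge1$, there is $g\in\mathcal M(\Delta,\mu)$ for which no minimizer of $\lambda L_{\rm sum}+L_\cap$ identifies both variables.*

## 6 Conclusion and limitations

For generators in general position, relative sparsity identifies dependent content and style without a no-cancellation assumption on the estimator. Theorems 2 and 3 give the exact gap and margin required.

The thresholds are worst cases over supports, and particular supports may need less. The results concern exact zeros and population distributions. Generators whose outputs share parameters need not be in general position. In the part of (2) where $\Delta<d_c$, we prove uniqueness within the class but give no objective over arbitrary decoders. We determine $\Delta_{\rm sum}$ only up to a constant factor. We do not address the exogenous noise in the mechanism from content to style.

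## A Appendix

We use Hall's theorem: a finite family of sets has distinct representatives if and only if, for every $k$, any $k$ of the sets have at least $k$ elements in their union.

### A.1 Proof for Lemma 1

Fix a rational point and a submatrix with a perfect matching in $G$. Its determinant at that point is a nonzero polynomial in the coefficients of a linear perturbation. So it is nonzero for almost every such perturbation. After a smooth cutoff, this shows that nonvanishing is dense in $\mathcal F(g^0,G)$, and it is also open. These countably many conditions give Assumption 1-i and the exact support.

Suppose that (1) fails, and put $n=\sum_j|V_j|$. List the elements of the sets $V_j$ as a vector $v\in\mathbb R^n$. It lies in the open set $D$ where the entries belonging to each $V_j$ are distinct. In each level set of each $g_i$ on $V_{P_i}$, choose a base point $p_0$. Record the equation $g_i(p)-g_i(p_0)=0$ for every other point $p$ of that level set.

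This gives a system $F(g,v)=0$ of $K>n$ equations. There are countably many possible systems, since each is specified by which entries of $v$ enter which equation.

Fix one system and any $g$. Add to each $g_i$ a polynomial in $z_{P_i}$ of degree at most $2K$, and let $\theta\in\mathbb R^L$ collect all the coefficients. Each equation has its own non-base point. By interpolation, the derivative of $F$ in $\theta$ is therefore onto at every $v\in D$. The zero set in $\mathbb R^L\times D$ is thus a manifold of dimension $L+n-K<L$, and its projection to $\mathbb R^L$ is null. For almost every $\theta$, the system has no solution in $D$.

For compact $D'\subset D$, having no solution in $D'$ is an open condition on $g$. It is dense because we can take a small good $\theta$ and cut off the polynomials outside the points used by $D'$. Intersecting over all systems and a compact exhaustion of each $D$ proves the residual statement. For the almost sure statement, condition on the higher-order coefficients and apply the same null-set bounds. ∎

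### A.2 Proof for Theorem 1

For a cancelling row $i$, put $Y_i=\{j\in P_i:Q_j=Q(P_i)\}$. We need distinct representatives for these sets. Rows with different $Q(P_i)$ have disjoint $Y_i$. By Hall's theorem, it suffices to consider a nonempty set $I$ of cancelling rows with a common value $Q(P_i)=R$, and to prove

$$|I|\le|Y|,\qquad Y=\bigcup_{i\in I}Y_i.$$

Let $q=|R|\ge1$. Fix a point $w^0$ of the open set and an integer $N$. Consider the grid

$$\Gamma=\Big\{w^0+\varepsilon\sum_{k\in R}\alpha_kn_ke_k:\ n\in[N]^R\Big\}.$$

For $i\in I$ and $k\in R$, the vector $v_{ik}=\partial z_{P_i}/\partial w_k$ at $w^0$ is nonzero. Hence, for $n\ne n'$, the linear map

$$\alpha\mapsto\sum_{k\in R}\alpha_k(n_k-n_k')v_{ik}$$

is nonzero. Choose $\alpha$ outside the finitely many kernels of these maps. For small $\varepsilon$, the grid lies in a box inside the open set. By Taylor's formula, $z_{P_i}$ then takes $N^q$ distinct values on $\Gamma$ for every $i\in I$.

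Set $V_j=z_j(\Gamma)$ for $j\in\bigcup_{i\in I}P_i$, and let the other $V_j$ be singletons. If $j\in Y$, then $|V_j|\le N^q$. Every other parent $j$ of a row in $I$ has $Q_j\subsetneq R$. So $z_j$ is constant along one grid direction, and $|V_j|\le N^{q-1}$.

Each row $i\in I$ cancels, so $x_i$ also takes at most $N^{q-1}$ values on $\Gamma$. The quantity $|V|-|g_i(V)|$ is nondecreasing in the set $V$. Row $i$ therefore contributes at least $N^q-N^{q-1}$ to the left side of (1), and

$$|I|\,(N^q-N^{q-1})\le|Y|N^q+dN^{q-1}.$$

Divide by $N^q$ and let $N\to\infty$. ∎

### A.3 Auxiliary Lemmas

**Localization.** Call a ball in $w$-space *regular* if every minor, including every entry, of $J_h$, $J_h^{-1}$, $J_g\circ h$ and $J_{\hat g}$ vanishes on it either everywhere or nowhere. The regular balls have dense union, because the boundary of a closed set is nowhere dense.

Below, supports are taken on a regular ball. For an arbitrary decoder they are contained in the global supports. For a generator in general position they equal the global supports, and every minor with a perfect matching is nonzero throughout the ball.

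If $\partial z_C/\partial w_{\hat S}=0$ on every regular ball, then it vanishes everywhere. Inverting the block triangular Jacobian gives $\partial w_{\hat C}/\partial z_S=0$. So $z_C$ and $w_{\hat C}$ are functions of each other, and content is identified. The same argument applies to style.

Write $T_k=\{j:k\in Q_j\}$, $a=\max_{s\in S}|G_s|$ and $\hat a=\max_{l\in\hat S}|\hat G_l|$. The first lemma is a standard fact about generic matrices.

**Lemma 2.** *If $g$ satisfies Assumption 1-i, then $|\hat G_k|\ge|G(T_k)|-|T_k|+1$ for every $k$.*

*Proof.* Column $k$ of $J_{\hat g}$ is $J_gv$, where $v$ has support $T_k$. Suppose that it vanishes on at least $|T_k|$ rows of $G(T_k)$. Among these rows, choose a minimal nonempty set $Z$ whose set $W$ of parents in $T_k$ satisfies $|W|\le|Z|$.

Every row of $Z$ has a parent in $T_k$. Minimality then gives $|W|=|Z|$ and Hall's condition. So the $Z\times W$ submatrix is nonsingular. It annihilates $v_W\ne0$, a contradiction. ∎

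**Small perturbations.** Let $M$ be an invertible matrix and let $f\in C_b^\infty$ satisfy $\sup\|M^{-1}J_f\|<1/2$. By the contraction principle, $M+f$ is a diffeomorphism. Its inverse lies in $M^{-1}+C_b^\infty$. With linear parts fixed, composition and this inversion are continuous in $C_b^\infty$. This follows from the chain rule and the uniform continuity of all derivatives.

In particular, small perturbations of an injective linear map are generators. By Lemma 1, some of them are in general position.

Let $B\subseteq A\subseteq[d]$. A row set $I$ is an *anchor* for $(B,A)$ if:

- $I$ has a perfect matching to $B$;
- $P_i\subseteq A$ for every $i\in I$;
- every other row with a parent in $B$ has parent set exactly $A$.

**Lemma 3 (Exchange).** *Let $G$ have a matching that covers all columns. Suppose that $G$ and $\hat G$ have the same set of rows meeting $B$ and agree on all other rows. Suppose also that they have anchors $I$ and $\hat I$ for $(B,A)$, which are equal or disjoint. Then there are linear maps $g^0,\hat g^0$ such that any residual subsets of $\mathcal F(g^0,G)$ and $\mathcal F(\hat g^0,\hat G)$ contain, respectively, a generator and a decoder for it.*

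*Proof.* Take $g$ with support in $G$, and auxiliary functions $\phi=(\phi_i(w_{\hat P_i}))_{i\in\hat I}$. For generic linear $g^0$ and $\phi^0$, the map $g^0$ is injective and the three maps

$$z\mapsto(z_{B^c},g_I(z)),\qquad z\mapsto(z_{B^c},g_{\hat I}(z)),\qquad w\mapsto(w_{B^c},\phi(w))$$

are invertible. They remain diffeomorphisms for $(g,\phi)$ near $(g^0,\phi^0)$. Define $z=h(w)$ by

$$z_{B^c}=w_{B^c},\qquad g_{\hat I}(z)=\phi(w),$$

and put $\hat g=g\circ h$.

The rows $\hat I$ of $\hat g$ equal $\phi$. Since $z_A$ depends only on $w_A$, so do the other rows meeting $B$. The remaining rows are unchanged. Thus $\hat g$ has support in $\hat G$.

The map $\Phi(g,\phi)=(\hat g,g_I)$ is continuous. Its inverse is the same construction with the two supports interchanged, because the equations $w_{B^c}=z_{B^c}$ and $\hat g_I(w)=g_I(z)$ recover $h^{-1}$. Hence $\Phi$ is a homeomorphism between neighbourhoods of $(g^0,\phi^0)$ and of its image $(\hat g^0,g^0_I)$.

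The pairs $(g,\phi)$ for which $g$ lies in the first residual set are residual in this neighbourhood. So are the pairs for which $\hat g$ lies in the second. By Baire's theorem, some pair has both properties. ∎

By Lemma 1, the two maps can be taken in general position, with supports exactly $G$ and $\hat G$. A decoder that identifies content has the same set of outputs depending only on content as the true generator. The same holds for style. Each construction below changes one of these sets.

### A.4 Proof for Theorem 2

**Sufficiency.** Let $g$ and its decoder $\hat g$ lie in $\mathcal M(d,0)$. By symmetry, assume $\hat a\le a$. If $T_k$ meets $C$ for some $k\in\hat S$, Lemma 2 gives $|\hat G_k|\ge(a+d)-d+1>a$. This is impossible, so content is identified.

**Necessity.** Take $2d$ rows, divided into two sets $I,\hat I$ of size $d$. In $I$, give $d_c$ rows the parent set $C$, and give one row the parent set $C\cup\{s\}$ for each $s\in S$. Give all rows of $\hat I$ the parent set $[d]$. Content columns have size $2d$ and style columns have size $d+1$, so the gap is $d-1$.

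Form $\hat G$ by interchanging $I$ and $\hat I$, and apply Lemma 3 with $A=B=[d]$. The content-only outputs differ between the two models. ∎

### A.5 Proof for Theorem 3

**Sufficiency.** Let $g$ and its decoder $\hat g$ lie in $\mathcal M(\Delta,\mu)$, with (2) in force, and work on a regular ball. For all $c\in C$ and $s\in S$,

$$|G_s\setminus G_c|\ge d_s+1,\qquad |G_c\setminus G_s|\ge\mu+\Delta\ge d_c+1.\tag{3}$$

Define $\hat Q_k=\{j:\partial w_k/\partial z_j\ne0\}$. Say that row $i$ *cancels backward* if $P_i\subsetneq\hat Q(\hat P_i)$. Theorem 1 applies in both directions.

Since $J_h$ is invertible, $|Q(P)|\ge|P|$ for all $P$, and likewise for $\hat Q$. Call $P$ *tight* if equality holds. Equivalently, the differentials $dz_P$ and $dw_{Q(P)}$ span the same space, in which case $\hat Q(Q(P))=P$. The function $P\mapsto|Q(P)|$ is submodular, so tight sets are closed under unions and intersections. Steps 1–4 show that $C$ and $S$ are tight.

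*Step 1: a maximal mixed set.* Let $A_j$ be the smallest tight set containing $j$. If each $A_j$ lies within $C$ or within $S$, then $C$ and $S$ are unions of tight sets, as required. Otherwise, choose an inclusion-maximal set $A$ among those $A_j$ that meet both $C$ and $S$. Put $B=\{j:A_j=A\}$.

Every tight set that meets $B$ contains $A$. By maximality, $A_j$ avoids $B$ whenever $j\notin B$. Hence $B^c$ is tight.

Let $\hat B$ be the complement of $Q(B^c)$. Then $J_h$ is block triangular with an invertible $B\times\hat B$ block. Consequently:

- $Q_j$ meets $\hat B$ exactly when $j\in B$;
- $\hat Q_k$ meets $B$ exactly when $k\in\hat B$;
- the columns $B$ of $J_g$ and the columns $\hat B$ of $J_{\hat g}$ span the same space.

Let $I$ be the set of rows for which $P_i$ meets $B$ but does not contain $A$. No such $P_i$ is tight. A row that cancels in neither direction satisfies

$$|P_i|\le|Q(P_i)|=|\hat P_i|\le|\hat Q(\hat P_i)|=|P_i|,$$

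so its parent set is tight. Thus every row of $I$ cancels in at least one direction.

*Step 2: a surplus of rows.* We claim that, for all nonempty $U\subseteq B$ and $\hat U\subseteq\hat B$,

$$|G(U)\cap I|>|U|,\qquad|\hat G(\hat U)\cap I|>|\hat U|.\tag{4}$$

If $U\subseteq S$, pick $s\in U$ and $c\in A\cap C$. Then $G_s\setminus G_c\subseteq G(U)\cap I$, and (3) applies. The case $U\subseteq C$ is symmetric. If $U$ contains both some $s$ and some $c$, the two disjoint sets in (3) supply at least $d+2$ rows. This proves the first inequality.

By Hall's theorem and Assumption 1-i, the $I\times B$ submatrix of $J_g$ keeps full column rank after any one row is deleted. By Step 1, so does the $I\times\hat B$ submatrix of $J_{\hat g}$. Deleting a row of $\hat G(\hat U)\cap I$ now gives the second inequality.

*Step 3: rows that do not cancel.* Fix $j\in B$ and let $U=\{j':Q_{j'}\supseteq Q_j\}$. By Step 1, $U\subseteq B$. A cancelling row $i\in G(U)$ has $Q_{o(i)}=Q(P_i)\supseteq Q_j$, so $o(i)\in U$. There are therefore at most $|U|$ such rows. By (4),

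$$\text{for each }j\in B,\text{ some }i\in I\text{ has }\hat P_i=Q(P_i)\supseteq Q_j.\tag{5}$$

The same argument in the backward direction shows that

$$\text{for each }k\in\hat B,\text{ some }i\in I\text{ has }P_i=\hat Q(\hat P_i)\supseteq\hat Q_k.\tag{6}$$

*Step 4: a contradiction.* Put $\rho=\max_{j\in B}|Q_j|$ and $\hat\rho=\max_{k\in\hat B}|\hat Q_k|$.

Apply (5) to an index attaining $\rho$. The resulting row must cancel backward, so Theorem 1 gives $\hat Q(\hat P_i)=\hat Q_k$ for some $k$. This set contains $P_i$ and hence meets $B$, so $k\in\hat B$. Therefore

$$\hat\rho\ge|\hat Q(\hat P_i)|\ge|\hat P_i|\ge\rho.$$

Now apply (6) to an index attaining $\hat\rho$. The resulting row must cancel forward, so $Q(P_i)=Q_j$ for some $j$. This set meets $\hat B$, so $j\in B$. Since $P_i$ is not tight,

$$\rho\ge|Q(P_i)|>|P_i|\ge\hat\rho.$$

The two inequalities are incompatible. Hence $C$ and $S$ are tight.

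*Step 5: the labels agree.* Interchanging the two models shows that $C'=\hat Q(\hat C)$ and $S'=\hat Q(\hat S)$ are tight. They partition $[d]$ and have sizes $d_c$ and $d_s$. The four intersections of $C,S$ with $C',S'$ are tight and partition $[d]$. So $J_h$ is block diagonal with respect to these sets and their images under $Q$.

Let $r=|C\cap S'|=|S\cap C'|\le\min(d_c,d_s)$, and suppose $r\ge1$. Any $k\in Q(C\cap S')$ lies in $\hat S$ and has $T_k\subseteq C\cap S'$. Lemma 2 gives

$$\hat a\ge a+\Delta-r+1.$$

Applying Lemma 2 to $\hat g$ and a column in $S\cap C'$ gives $a\ge\hat a+\Delta-r+1$. Adding these yields $\Delta\le r-1$, contrary to (2). Thus $r=0$, and both variables are identified.

**Necessity.** We treat the three inequalities in turn.

*Case $\mu\le d_s$.* Take a set $I$ of $d_s$ rows with parent set $S$, a set $\hat I$ of $d_s$ rows with parent set $[d]$, and $n$ rows with parent set $C$. The margin is $d_s$ and the gap is $n-d_s$. Choose $n\ge d+\Delta$. Interchange $I$ and $\hat I$, and apply Lemma 3 with $B=S$ and $A=[d]$. The style-only outputs change.

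*Case $\mu>d_s$ and $\mu+\Delta\le d_c$.* Take a set $I$ of $d_c$ rows with parent set $C$, a set $\hat I$ of $d_c$ rows with parent set $[d]$, and $\mu$ rows with parent set $S$. The margin is $\mu$ and the gap is $d_c-\mu\ge\Delta$. Interchange $I$ and $\hat I$, and apply Lemma 3 with $B=C$ and $A=[d]$. The content-only outputs change.

*Case $\Delta<r:=\min(d_c,d_s)$.* Let $n\ge r+\mu$. A *full block* has $r$ variables and $n$ rows, each depending on all $r$ variables. A *thin block* is the same, except that its first $r$ rows have one parent each, all distinct. Their column sizes are $n$ and $n-r+1$.

Place a full block on $r$ content variables and a thin block on $r$ style variables, using disjoint rows. Give each remaining content variable $n$ private rows, and each remaining style variable $n-r+1$ private rows. The gap is $r-1\ge\Delta$ and the margin is $n-r+1\ge\mu$.

Apply the map $\Phi$ of Lemma 3 to each block, with $A=B$ and with the first $r$ rows as both anchors. This turns the full block into a thin one and the thin block into a full one. The two maps act on disjoint rows and variables, so their product is again a local homeomorphism, and the Baire argument applies.

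Finally, exchange the labels of the two blocks. The decoder has the same gap and margin as the generator, but different content-only outputs. ∎

### A.6 Proof for Proposition 1

Let $1\in C$. Take the following rows:

- a set $D$ of $d-1$ rows with parent set $[d]\setminus\{1\}$;
- a set $D'$ of $d-1$ rows with parent set $[d]$;
- $d-1$ rows with parent set $S\cup\{1\}$;
- $\Delta+d-1$ rows with parent set $C$.

Style columns have size $3(d-1)$, content columns have size $3(d-1)+\Delta$, and the margin is $d-1$. The second support interchanges $D$ and $D'$.

Write the generator as $[v\mid M]$, where $v$ is column $1$. For almost every choice, it is injective and the square matrices $M_D$ and $M_{D'}$ are invertible. Put $\beta=M_{D'}^{-1}v_{D'}$. Then $[v-M\beta\mid M]$ is a decoder, with $w_1=z_1$ and $w_j=z_j+\beta_jz_1$ for $j\ne1$. Almost everywhere $\beta_S\ne0$, so style is not identified.

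For fixed $M$, the map $v\mapsto v-M\beta$ is a linear isomorphism from the vectors vanishing on $D$ to those vanishing on $D'$. Its inverse is the same operation with $D$ in place of $D'$. The correspondence is therefore a diffeomorphism between open sets of full measure. In particular, it preserves null sets, and the decoder has exactly the second support almost everywhere. ∎

### A.7 Proof for Theorem 4

**(a)** A minimizer has $L_{\max}\le a$. Suppose that $T_k$ contains some $c\in C$, where $k\in\hat S$. If $T_k\subseteq C$, Lemma 2 gives

$$|\hat G_k|\ge a+\Delta-d_c+1>a.$$

If $T_k$ also contains some $s\in S$, it gives

$$|\hat G_k|\ge|G_c\cup G_s|-d+1\ge a+\Delta+\mu-d+1>a.$$

Both are impossible, so content is identified.

**(b)** By (a), the true generator is feasible in the second stage. Take a minimizer and work on a regular ball. The $C\times\hat C$ and $S\times\hat S$ blocks of $J_h$ are invertible. Choose a bijection $\sigma:C\to\hat C$ with $\sigma(c)\in Q_c$. With $b_i=|P_i\cap S|$, we also have $|Q(P_i)\cap\hat S|\ge b_i$.

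Let $K$ be the set of cancelling rows with $b_i\ge1$. For $i\in K$, the set $Q_{o(i)}$ meets $\hat S$, so $o(i)\in S$. Hence $|K|\le d_s$.

For $c\in C$, define its shares of the true and estimated overlaps by

$$O_c=\sum_{i\in G_c}b_i,\qquad\hat O_c=\sum_{i\in\hat G_{\sigma(c)}}|\hat P_i\cap\hat S|.$$

Each row $i\in G_c\setminus K$ contributes at least $b_i$ to $\hat O_c$. Let $q=|K\cap G_c|$. For every $s\in S$, the set $G_s\setminus G_c$ has at least $(d_s+1)-(d_s-q)=q+1$ rows outside $K$. None of these rows cancels.

Suppose $q\ge1$. Choose $i\in K\cap G_c$ with the largest $b_i$, and put $s=o(i)$. Then $Q_s=Q(P_i)$ contains $\sigma(c)$ and at least $b_i$ indices of $\hat S$. Each of the $q+1$ rows above therefore adds at least $b_i$ to $\hat O_c$. The rows of $K\cap G_c$ contribute at most $qb_i$ to $O_c$. Thus $\hat O_c>O_c$.

Suppose $q=0$. Then $\hat O_c\ge O_c$. If $\sigma(c)\in Q_s$ for some $s\in S$, a non-cancelling row of $G_s\setminus G_c$ makes the inequality strict.

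Minimality gives $\sum_c\hat O_c\le\sum_cO_c$, so equality holds for every $c$. Hence no $Q_s$ meets $\hat C$, and style is identified. ∎

### A.8 Proof for Proposition 2

**(a) Upper bound.** Let $\Delta\ge d+(d_s-1)^2$. Choose distinct indices $j_k\in T_k$ for $k\in\hat S$, which is possible because $J_h$ is invertible. By Lemma 2:

- if $T_k\subseteq S$, then $|\hat G_k|\ge|G_{j_k}|-(d_s-1)$;
- if $T_k$ meets $C$, then $|\hat G_k|\ge a+(d_s-1)^2+1$.

If any column is of the second kind, then at most $d_s-1$ are of the first, and $L_{\rm sum}>\sum_{s\in S}|G_s|$. Such a decoder is not a minimizer.

**(a) Lower bound.** The two generators in Theorem 2 have the same decoders but different content. Hence $\Delta_{\rm sum}\ge d$, which settles the case $d_s\le3$.

For $d_s\ge4$, write $S=U\cup\{s_0,s_1\}$ with $|U|=r=d_s-2$, and let $\Delta<r(r-1)$. Take disjoint row sets $R_0,R_1,R_0',R_1'$, each of size $n\ge d_s^2$. Set

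$$G_j=R_0\cup R_1\ \ (j\in U),\qquad G_{s_0}=R_0\cup R_0',\qquad G_{s_1}=R_1\cup R_1'.$$

Give each content variable $2n+\Delta$ private rows. Choose $g$ in general position near a generic linear map with this support.

Replace $z_U$ by $r$ outputs from $R_0$, and exchange the labels of $s_0$ and one content variable. Each of the $r$ new columns has size at most $2n-r+1$. So this decoder has

$$L_{\rm sum}\le2nd_s-r(r-1)+\Delta<2nd_s.$$

It remains to show that every decoder identifying content has $L_{\rm sum}\ge2nd_s$. For such a decoder, $T_k\subseteq S$ for all $k\in\hat S$.

Suppose some such $T_k$ is not contained in one of $U$, $\{s_0\}$ and $\{s_1\}$. Then $|G(T_k)|\ge3n$, and Lemma 2 gives

$$L_{\rm sum}\ge2nd_s+n-d_s(d_s-1)\ge2nd_s.$$

Otherwise, consider a row $i\in R_e$, where $e\in\{0,1\}$. Every $Q_s$ with $s\in S$ meets $\hat S$. So $Q(P_i)$ contains indices $k,l\in\hat S$ with $T_k\subseteq U$ and $T_l=\{s_e\}$. No $Q_j$ contains both, so the row does not cancel, by Theorem 1. Rows with a single parent do not cancel either. Hence each estimated style column has size $2n$ on the ball, as required.

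**(b)** Take $n>\lambda\Delta$, and let $g$ be in general position with the following rows:

- $n$ rows with parent set $\{c_1,s\}$;
- $\mu$ rows with parent set $\{s\}$;
- $\mu+\Delta$ rows with parent set $\{c_1\}$;
- $n+\mu+\Delta$ rows with parent set $\{c_2\}$.

The gap is $\Delta$ and the margin is $\mu$. A decoder that identifies both variables has style support $G_s$. Each of its first $n$ rows also has a content parent. Its objective is therefore at least $\lambda(n+\mu)+n$.

Exchanging the labels of $s$ and $c_2$ gives the smaller value $\lambda(n+\mu+\Delta)$. ∎
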